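\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ot}{\widetilde{O}}

\title{Nearly Optimal Bit Precision for Compressed Sensing with
$O(k)$ Explicit Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many bits of each measurement are needed to recover every
$k$-sparse signal $x\in\R^n$ of dynamic range $2^\ell$, with its exact
support and $\ell$ accurate bits? For $2k$ Vandermonde measurements,
Ardestanizadeh, Cheraghchi and Shokrollahi gave the bound
$O(\ell+k\log\frac nk)$. For every fixed $\tau>0$, we construct a
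matrix with $O(k)$ rows for which
$\ell+2\log k+O(\log^{1+\tau}\frac{2n}{k})$ bits suffice. The
construction and the decoder are deterministic and run in polynomial
time. For $k\le n^{1-\Omega(1)}$, the total number of measured bits is
within a factor $O(\log^\tau n)$ of a lower bound that holds for all
matrices and decoders. It is within a constant factor if also
$k\ge2$ and $\ell\ge\log^{1+\tau}n$.
\end{abstract}

\section{Introduction}

In compressed sensing, a vector $x\in\R^n$ with at most $k$ nonzero
entries is to be reconstructed from $y=Ax$, where $A$ has $m\ll n$
rows. In exact arithmetic, a Vandermonde matrix with $m=2k$ and
Reed--Solomon decoding solve this problem~\cite{AT}. A digital
decoder, however, receives only finitely many bits of each
measurement.

Ardestanizadeh, Cheraghchi and Shokrollahi~\cite{ACS} proposed to count
these bits. In their model, $\hat z$ gives \emph{$p$ accurate bits} of
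$z$ if $\|\hat z-z\|_\infty<2^{-p}\|z\|_\infty$. The \emph{dynamic
range} of $x$ is the largest ratio between the magnitudes of two
nonzero entries. We say that \emph{$p$ bits suffice} for $A$ if there
is a decoder with the following property. For every nonzero $k$-sparse
$x$ of dynamic range at most $2^\ell$, we have $Ax\ne0$, and from any
$\hat y$ giving $p$ accurate bits of $Ax$ the decoder finds the support
and $\ell$ accurate bits of $x$. The main theorem of~\cite{ACS} is that
$O(\ell+k\log\frac nk)$ bits suffice for $2k$ consecutive Fourier
measurements. The resulting total is quadratic in $k$.

Other known methods need less precision, but each gives up something
in return. Random matrices with a restricted isometry property (RIP)
can be decoded by convex programming~\cite{CRT} from $O(\ell+\log m)$
bits per measurement~\cite{ACS}, but they need
$m=\Omega(k\log\frac nk)$. Explicit constructions use still more rows:
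$k2^{(\log\log n)^{O(1)}}$ for those based on extractors and
expanders~\cite{Indyk,BGIKS}, and $k^{3/2+o(1)}$ for the recent RIP
matrices of K\"ummerle and Mixon~\cite{KM}. Gaussian matrices with
$O(k)$ rows are stable enough for logarithmic precision when they are
decoded by exhaustive search. Closest in aim to the present work is the
SHO-FA algorithm of Bakshi, Jaggi, Cai and Chen~\cite{SHOFA}, which is
very fast and uses $O(k)$ measurements of $O(\ell+\log n)$ bits. Its
matrix is random, and it succeeds with high probability for each fixed
signal rather than for all signals at once.

Our main result is an explicit matrix with $O(k)$ rows, and a
polynomial-time decoder valid for all signals, for which
$\ell+O(\log^{1+\tau}n)$ bits suffice. Here $\tau>0$ is an arbitrarily
small constant. We know of no published construction, even a randomized
one, that combines this precision and number of rows with
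polynomial-time recovery of all signals.

Section~\ref{limits} shows that the matrix of~\cite{ACS} has to be
replaced and gives a lower bound for all matrices.
Section~\ref{definition} states the result, Section~\ref{sec:proof} proves
it, and Section~\ref{comparison} compares it with the earlier bounds.
Logarithms are to base two.

\section{Limits on Bit Precision}\label{limits}

A better decoder cannot remove the term $k\log\frac nk$ from the bound
of~\cite{ACS}. The obstacle is a cluster of adjacent nonzero entries,
a phenomenon familiar from super-resolution~\cite{DN}.\footnote{Such
clusters also violate the bound $\sqrt{2k}$ on the condition number of
Vandermonde matrices that is quoted in the proof sketch of~\cite{ACS}.
We do not use that bound. Lemma~\ref{prony} proves what we need.}

\begin{example}
Let $A=(e^{2\pi\sqrt{-1}\,hj/n})$, where $0\le h<2k\le n$ and
$0\le j<n$. Let $x$ have the entries $\binom{2k-1}{j}$ at the even
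positions $j<2k$, and define $x'$ likewise on the odd positions. Both
vectors are $k$-sparse with dynamic range at most $4^k$, and
$\|Ax\|_\infty=\|Ax'\|_\infty=2^{2k-2}$. By the binomial theorem,
$\|Ax-Ax'\|_\infty<(4\pi k/n)^{2k-1}$. Hence for $\ell\ge2k$, every
decoder needs more than $(2k-1)\log\frac{n}{2\pi k}-1$ bits per
measurement.
\end{example}

For an arbitrary matrix, a standard counting argument gives the
following benchmark.

\begin{prop}\label{lower}
If $\ell\ge2$ and $p$ bits suffice for $A\in\R^{m\times n}$, then
$m(p+2)\ge\log\binom nk+(k-1)(\ell-2)$.
\end{prop}

\begin{proof}
Consider the signals with exactly $k$ nonzero entries, the first equal
to $1$ and the others multiples of $2^{2-\ell}$ in $(0,1]$. There are
$\binom nk2^{(k-1)(\ell-2)}$ of them. Divide $[-1,1]^m$ into
$2^{m(p+2)}$ equal cubes. Suppose that $Ax/\|Ax\|_\infty$ and
$Ax'/\|Ax'\|_\infty$ lie in the same cube. After exchanging $x$ and
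$x'$ if necessary, some $\hat y$ is a valid input for both $x$ and
$\gamma x'$, where $0<\gamma\le1$. So the supports agree and
$\|x-\gamma x'\|_\infty<2^{1-\ell}$. The first nonzero entry gives
$1-\gamma<2^{1-\ell}$. Thus $\|x-x'\|_\infty<2^{2-\ell}$, which forces
$x=x'$.
\end{proof}

\section{Problem Definition and Main Result}\label{definition}

We treat truncation as adversarial noise. From now on $\|\cdot\|$ is
the $\ell_1$-norm, and $\Sigma(n,k)$ is the set of vectors in $\R^n$
with at most $k$ nonzero entries.

\begin{defn}
Let $\M$ be a set of real vectors containing $0$. A \emph{scheme} for
$\M$ with $m$ measurements and \emph{cost} $b$ consists of a rational
matrix $A$ with at most $m$ rows, whose columns have norm at most $1$,
and a decoder. Given a rational vector $y$ and a rational $\nu>0$, the
decoder returns $\hat x$ such that
\[
 \|\hat x-x\|\le2^b\nu\qquad\text{for every $x\in\M$ with
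 $\|y-Ax\|\le\nu$.}
\]
\end{defn}

Costs are rounded up to positive integers. For $\nu>\|Ax\|$, the input
$y=0$ is valid for both $x$ and $0$. Hence every scheme satisfies
\begin{equation}\label{inj}
 \|x\|\le2^{b+1}\|Ax\|\qquad(x\in\M).
\end{equation}

\begin{thm}\label{main}
Fix $\tau>0$. For all $1\le k\le n$ one can construct, in deterministic
time polynomial in $n$, a scheme for $\Sigma(n,k)$ with $O(k)$
measurements and cost $O(\log^{1+\tau}\frac{2n}k)$. For its matrix and
every $\ell\ge0$,
\[
 \ell+2\log k+O\Bigl(\log^{1+\tau}\frac{2n}{k}\Bigr)
\]
bits suffice. Decoding is deterministic and takes a number of bit
operations polynomial in $n$ and the length of the input. The implied
constants and polynomials depend only on $\tau$.
\end{thm}

\begin{remark}
The matrix does not depend on $\ell$, and the signal need not be
exactly sparse. If $x'$ is $k$-sparse and $\|y-Ax\|+\|x-x'\|\le\nu$,
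then a scheme of cost $b$ recovers $x$ within $(2^b+1)\nu$.
\end{remark}

\section{Proof of Theorem~\ref{main}}\label{sec:proof}

The proof passes through signals whose nonzero entries are confined to
a few groups.

\begin{defn}
The set $\M(N,B,K,k)$ consists of the vectors made up of $N$ groups of
$B$ coordinates each that have at most $k$ nonzero entries and at most
$K$ nonzero groups.
\end{defn}

By padding with zeros, a scheme for this set also serves for smaller
values of the parameters.

There are five steps. Step~1 treats a real Vandermonde matrix, which we
use only for very small sparsity. Step~2 uses expanders to exploit a
small number of nonzero groups. Step~3 is the main reduction. It
divides the logarithm of the group length by about $\mu$, multiplies
the cost by about $\mu$, and multiplies the sparsity by a constant
\emph{independent of $\mu$}. With $\mu$ a small power of
$\log\frac nk$, a constant number of these reductions is enough. Step~4
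uses them to pass from small sparsity to arbitrary sparsity, and Step~5
uses them to handle small sparsity.

Several ingredients have precedents. Step~1 is a form of Prony's
method. Lemma~\ref{spread} extends an argument of Berinde et
al.~\cite{BGIKS} to an inner code distributed over the edges of an
expander, as in the codes of Alon, Edmonds and Luby~\cite{AEL}. Random
sparse matrices for group-sparse signals were studied in~\cite{IR,BBC}.
Weighted sums over a tree appear in the work of Indyk and
Price~\cite{IP}, and list-recoverable codes were used to reduce the
dimension of a sparse recovery problem in~\cite{GNPRS}.

\medskip
{\it Step~1: Very sparse signals.}

\begin{lem}\label{prony}
The set $\Sigma(B,s)$ has a scheme with $2s$ measurements and cost
$O(s\log2B)$.
\end{lem}

\begin{proof}
If $s\ge B$, use the identity. Otherwise put $\lambda_i=i/B$ and measure
the moments $m_j=\sum_ix_i\lambda_i^j$, $0\le j<2s$, each divided by
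$2s$. The decoder knows numbers $\tilde m_j$ with
$|\tilde m_j-m_j|\le\xi:=2s\nu$. For any set of at most $s$ nodes, the
coefficient vectors of the Lagrange polynomials have norm at most
$(2B)^s$. Therefore
\begin{equation}\label{lagrange}
 \|z\|_\infty\le(2B)^s\max_{j<s}\Bigl|\sum_iz_i\lambda_i^j\Bigr|
 \qquad(z\in\Sigma(B,s)).
\end{equation}
By linear programming, find a monic polynomial $P=\sum_hP_hX^h$ of
degree $s$ with
\[
 \sum_h|P_h|\le2^s,\qquad
 \Bigl|\sum_hP_h\tilde m_{j+h}\Bigr|\le2^s\xi\quad(0\le j<s).
\]
The program is feasible: take $\prod(X-\lambda_i)$ over $s$ indices
that include the support of $x$. Any solution satisfies
$|\sum_ix_iP(\lambda_i)\lambda_i^j|\le2^{s+1}\xi$ for $j<s$.
By~\eqref{lagrange}, $|x_iP(\lambda_i)|\le(2B)^s2^{s+1}\xi$.

Let $F=\{i:|P(\lambda_i)|<(2B)^{-s}\}$. Each node indexed by $F$ is at
distance less than $1/(2B)$ from a complex root of $P$. Distinct nodes
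need distinct roots, so $|F|\le s$. Outside $F$ we have
$|x_i|\le(2B)^{O(s)}\xi$, and we output zero there. The $\tilde m_j$
are then within $(2B)^{O(s)}\xi$ of the moments of the restriction of
$x$ to $F$. The Lagrange polynomials of $F$ recover this restriction
within $(2B)^{O(s)}\xi$.
\end{proof}

{\it Step~2: Signals with few nonzero groups.}
A bipartite graph of left degree $d$, possibly with parallel edges, is
a \emph{$(K,\delta)$-expander} if every set $V$ of at most $K$ left
vertices has at least $(1-\delta)d|V|$ neighbors. We use two published
constructions. The first is the lossless conductor of Capalbo,
Reingold, Vadhan and Wigderson, stated here in terms of graphs.

\begin{thm}[{\cite[Theorem~7.3]{CRVW}}]\label{crvw}
Fix $\delta>0$. For $1\le K\le N$, a $(K,\delta)$-expander with $N$ left
vertices, degree $d\le2^{O((\log\log(4N/K))^3)}$ and $O(Kd)$ right
vertices can be constructed in deterministic time polynomial in $N$.
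\end{thm}

The second is the Parvaresh--Vardy graph of Guruswami, Umans and
Vadhan, with their parameter $h$ equal to $2$.

\begin{thm}[{\cite[Theorem~3.3]{GUV}}]\label{guv}
Let $q$ be a power of two and let $\mu,\sigma$ be positive integers.
There are maps $\phi_c:\F_q^\mu\to\F_q^\sigma$, $c\in\F_q$, computable
in deterministic polynomial time, such that
\begin{equation}\label{collisions}
 \sum_{c\in\F_q}\bigl(|V|-|\phi_c(V)|\bigr)\le\mu\sigma|V|
 \qquad\text{whenever }|V|\le2^\sigma.
\end{equation}
\end{thm}

Call a subspace $Z\subseteq\R^d$ \emph{$(\alpha,\beta)$-spread} if, for
every $z\in Z$, any set of at most $\alpha d$ coordinates carries norm
at most $\beta\|z\|$. The line of constant vectors is
$(\beta,\beta)$-spread for every $\beta$. Given a graph with $N$ left
vertices of degree $d$, and $z=(z_1,\dots,z_N)\in Z^N$, write the
entries of $z_v$ on the edges at $v$. Let $\Phi z$ be the vector of
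sums at the right vertices.

\begin{lem}\label{spread}
Suppose that $Z$ is $(\alpha,\beta)$-spread with $\beta\le1/24$, and
that the graph is a $(2K,\alpha\beta)$-expander, $K$ an integer. Then
\begin{equation}\label{nsp}
 \|z_V\|\le\|\Phi z\|+6\beta\|z\|\qquad(z\in Z^N,\ |V|\le K).
\end{equation}
If $z\in Z^N$ has at most $K$ nonzero groups and $\|y-\Phi z\|\le\nu$,
a linear program recovers $z$ within $8\nu$.
\end{lem}

\begin{proof}
We may assume that $K\le N$, $\|z_1\|\ge\|z_2\|\ge\cdots$ and
$V=\{1,\dots,K\}$. Order the edges by their left endpoints, breaking
ties arbitrarily. An edge leaving $V$ is \emph{repeated} if an earlier
edge has the same right endpoint. Any other edge is repeated if it ends
at a neighbor of $V$. A left vertex is \emph{bad} if it has more than
$\alpha d$ repeated edges.

For $j\le K$, the first $j$ vertices have at most $\alpha\beta dj$
repeated edges, so at most $\beta j$ of them are bad. By partial
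summation, the bad vertices of $V$ carry norm at most $\beta\|z_V\|$.
Any set of at most $K$ vertices outside $V$ has at most
$2\alpha\beta dK$ repeated edges. As $2\beta<1$, at most $2\beta K$
vertices outside $V$ are bad, and they carry norm at most
$2\beta\|z_V\|$. A vertex $v$ that is not bad puts norm at most
$\beta\|z_v\|$ on repeated edges. Each neighbor of $V$ meets exactly
one edge that is not repeated. Summing over these neighbors gives
\[
 \|\Phi z\|\ge\|z_V\|-2\cdot2\beta\|z_V\|-2\beta\|z_V\|
 -\beta(\|z\|-\|z_V\|),
\]
which implies~\eqref{nsp}.

To decode, minimize $\|\hat z\|$ subject to $\hat z\in Z^N$ and
$\|y-\Phi\hat z\|\le\nu$. Let $f=\hat z-z$, and let $V$ index the
nonzero groups of $z$. From $\|\hat z\|\le\|z\|$ we get
$\|f\|\le2\|f_V\|$, and~\eqref{nsp} gives $2\|f_V\|\le4\nu+\|f\|/2$.
\end{proof}

\begin{cor}\label{wide}
There is an absolute constant $c_0\ge1$ such that, if $1\le K\le N$ and
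$\log w\ge c_0(\log\log(4N/K))^3$, then $\M(N,w,K,\infty)$ has a scheme
with $O(Kw)$ measurements and cost $O(\log w)$.
\end{cor}

\begin{proof}
Let $\alpha>0$ be a small absolute constant. For every $d$ we can
construct an $(\alpha,1/24)$-spread subspace $Z\subseteq\R^d$ of
dimension at least $d/2$. If $\alpha d<1$, take $Z=\R^d$. Otherwise
Theorem~\ref{crvw} gives a $(2\lfloor\alpha d\rfloor,144^{-2})$-expander
with $d$ left vertices and
$\alpha d\,2^{O((\log\log(4/\alpha))^3)}\le d/2$ right vertices. Let
$Z$ be the kernel of its adjacency matrix, and apply~\eqref{nsp} to the
line of constant vectors with $\beta=1/144$.

Now take a $(2K,\alpha/24)$-expander with $N$ left vertices, degree
$d\le w$ and $O(Kd)$ right vertices. Let the columns of $E$ be a
rational orthogonal basis of $Z\subseteq\R^d$, each of $\ell_1$-norm
$1$. Then $\|u\|/d\le\|Eu\|\le\|u\|$. Cut every group into at most
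$3w/d$ slices of length $\dim Z$. For each slice position, apply $E$ to
that slice of every group, and then apply $\Phi$. This uses $O(Kw)$
measurements. By Lemma~\ref{spread}, the total decoding error is at
most $(3w/d)\cdot d\cdot8\nu$.
\end{proof}

The next lemma applies when the nonzero groups are themselves sparse.

\begin{lem}\label{hash}
Let $q,\mu,\sigma$ be as in Theorem~\ref{guv}, let $K\ge1$ be an
integer, and put $g=\mu\sigma$. Suppose that
\[
 q\ge\max\{B,576g\},\qquad q^\mu\ge N,\qquad
 3456g^2K\le k\le2^\sigma.
\]
A scheme for $\Sigma(q^{\sigma+2},k)$ with $m$ measurements and cost $b$
yields a scheme for $\M(N,B,K,k)$ with $2m$ measurements and cost
$2b+O(\log k)$.
\end{lem}

\begin{proof}
Index the coordinates by pairs $(v,c)$, where $v\in\F_q^\mu$ is the
group and $c\in\F_q$ is the position in the group. Fix $D\subseteq\F_q$
of size $d=576g$. We define two linear maps into dimension at most
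$q^{\sigma+2}$. The map $H$ adds $x_{v,c}$ to coordinate
$(c,\phi_c(v))$. The map $G$ adds $x_{v,c}/d$ to each coordinate
$(c,c',\phi_{c'}(v))$ with $c'\in D$. By~\eqref{collisions}, the graph
of $G$ is a $(2^\sigma,24^{-2})$-expander. We measure
$\frac12(AHx,AGx)$, where $A$ is the matrix of the given scheme.

As $Hx$ is $k$-sparse, we can find $u$ with
$\|u-Hx\|\le\rho:=2^{b+1}\nu$. The set $F$ of coordinates where
$|u|>\rho$ lies in the support of $Hx$. Let $V$ be the set of nonzero
groups of $x$. Let $\hat V$ be the set of $v$ such that
$(c,\phi_c(v))\in F$ for more than $2g$ values of $c$. Adjoining $K$
elements of $\hat V\setminus V$ to $V$ would make the left side
of~\eqref{collisions} exceed $2gK$. Hence $|V\cup\hat V|\le2K$. Set
$x'_{v,c}=u_{c,\phi_c(v)}$ if $v\in\hat V$ and $(c,\phi_c(v))\in F$, and
set $x'_{v,c}=0$ otherwise.

For $v\in V\cup\hat V$, call $(v,c)$ \emph{exceptional} in either of two
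cases. The first is that $\phi_c(v)=\phi_c(v')$ for another
$v'\in V\cup\hat V$. By~\eqref{collisions}, this occurs at most $4gK$
times. The second is that $v\notin\hat V$ and $(c,\phi_c(v))\in F$,
which occurs at most $2gK$ times. At every other coordinate, $x$ and
$x'$ differ by at most $2\rho$, and $x'$ vanishes if $x$ does. Thus
$x-x'=z+f$, where $z$ is $6gK$-sparse and $\|f\|\le2k\rho$.

Subtracting $AGx'$ from our estimate of $AGx$ gives $AGz$ within
$2\nu+2k\rho$. The vector $Gz$ has at most $6gKd\le k$ nonzero entries,
so we obtain it within $2^b(2\nu+2k\rho)$. Lemma~\ref{spread}, applied
to the line of constant vectors, gives $z$ within eight times this
error. Adding $x'$ recovers $x$ within $O(k2^{2b})\nu$.
\end{proof}

{\it Step~3: Shortening the groups.}
The map $T$ in the next proof increases sparsity by far more than a
constant factor. However, an approximation to $Tx$ lets us predict all
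but $O(k)$ of its coordinates with much greater accuracy. Only the
error of this prediction has to be decoded.

\begin{lem}\label{tree}
Let $t=2^h$, let $\mu,C$ be positive integers, and let $1\le K\le k$.
Suppose that for $0\le j\le h$ the set $\Sigma(B,2^j)$ has a scheme with
$C2^j$ measurements and cost $a$. Put $W=2Ct(\mu B+1)$, and let $\M'$ be
one of the following sets:
\begin{enumerate}
\item[(i)] $\M\bigl(N(\mu B+1),\ 2Ct\lceil B^{1/\mu}\rceil,\
 2K+3\mu k/t,\ 53Ck\bigr)$;
\item[(ii)] $\M(NW,\ w,\ 2K+4Ck/w,\ \infty)$ for any positive integer
 $w$, provided that $t\ge B$.
\end{enumerate}
A scheme for $\M'$ with $m$ measurements and cost $b$ yields a scheme
for $\M(N,B,K,k)$ with $m$ measurements and cost
$O\bigl(\mu\log(2t)\,(a+b+\log W)\bigr)$.
\end{lem}

\begin{proof}
Let $A_j$ be the matrix for $\Sigma(B,2^j)$, and put
$\theta=2^{-a-b-8}W^{-3}$. Parts (a)--(c) concern a single group.

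\emph{(a) Encoding.} Take a rooted tree whose leaves are the $B$
coordinates, all at depth $\mu$, and in which every node has at most
$\lceil B^{1/\mu}\rceil$ children. It has at most $\mu B+1$ nodes. Write
$|v|$ for the depth of $v$, and $x_v\in\R^B$ for the restriction of $x$
to the leaves below $v$. The vector $Tx$ consists of the \emph{blocks}
\[
 (Tx)_{v,j}=\omega_{v,j}A_jx_v,\qquad
 \omega_{v,j}=\theta^{(h+1)|v|+j+1},\qquad 0\le j\le h.
\]
The blocks at $v$, in increasing order of $j$, form the \emph{record}
of $v$, of length at most $2Ct$. So $Tx$ has at most $W$ coordinates.
Each column of $T$ has norm at most $\sum_{i\ge1}\theta^i\le1$.

For a given vector with $s$ nonzero entries, let $s_v$ be the number of
them below $v$. Call $v$ \emph{heavy} if $s_v>t$ and \emph{light}
otherwise. There are at most $\mu s/t$ heavy nodes. We shall also use
the following fact: in a rooted tree with $f$ leaves, fewer than $2f$
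nodes are the root or have a sibling.

\emph{(b) Most blocks are small.} Let $z$ have $s$ nonzero entries, all
below $v$. Suppose that every block of $Tz$ in the subtree rooted at
$v$ has norm at most $\xi$. We shall mark some of these blocks and show
that the others have norm at most $2^{a+3}\theta\xi$.

Put $\gamma_v=s$. For any other node $c$ of the subtree, with parent
$u$, put $\gamma_c=0$ if $u$ is light and
$\gamma_c=\min\{s_c,s_u-s_c\}$ if $u$ is heavy. Mark the block $(c,j)$
if $2^j<2\gamma_c$. An unmarked block falls under one of three cases.
\begin{itemize}
\item The parent $u$ is light. By~\eqref{inj},
 $\|z_c\|\le\|z_u\|\le2^{a+1}\xi/\omega_{u,h}$.
\item We have $s_c\le2^{j-1}$. If $j=0$, then $z_c=0$. Otherwise
 $\|z_c\|\le2^{a+1}\xi/\omega_{c,j-1}$.
\item We have $s_u-s_c\le2^{j-1}$. Put $z'=z_u-z_c$. If $j=0$, then
 $z'=0$. Otherwise $\|A_{j-1}z'\|\le2\xi/\omega_{c,j-1}$, so
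 $\|z'\|\le2^{a+2}\xi/\omega_{c,j-1}$.
\end{itemize}
In the first two cases the block has norm at most
$\omega_{c,j}\|z_c\|\le2^{a+1}\theta\xi$. In the third, its norm is at
most $\omega_{c,j}(\|A_jz_u\|+\|z'\|)\le(1+2^{a+2})\theta\xi$. This
proves the claim.

At most $4C\min\{\gamma_c,t\}$ coordinates are marked at $c$. We bound
the sum of $\min\{\gamma_c,t\}$ by $5s$ as follows. The node $v$
contributes at most $s$. The light children of heavy nodes have
disjoint subtrees and contribute at most $s$. A heavy child with no
heavy sibling contributes at most the number of nonzero entries below
its siblings, for a total of at most $s$. Finally, at most $2s/t$ heavy
nodes have a heavy sibling, and they contribute at most $2s$.

So at most $20Cs$ coordinates are marked, all at $v$ or at children of
heavy nodes. If $s\le t$, they are among the first $4Cs$ coordinates of
the record of $v$.

\emph{(c) Prediction in one group.} Let $x\in\R^B$ have $s$ nonzero
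entries. Suppose that we are given $U$ and $\xi$ with
$\|U-Tx\|\le\xi$. We compute a prediction $P$ with the following
properties. The marks are used only in the analysis.
\begin{itemize}
\item Outside a set of marked blocks, $Tx-P$ has norm at most
 $2^{a+5}W^2\theta\xi$. If $x=0$, then $P=0$.
\item At most $52Cs$ coordinates are marked. They lie at the root and
 at the children of at most $3\mu s/t$ nodes.
\item If $s\le t$, they are among the first $4Cs$ coordinates of the
 record of the root.
\end{itemize}

If $\|U\|\le\xi$, let $P=0$ and apply (b) to $x$ with the bound $2\xi$.
This covers the case $x=0$.

Otherwise, for each node $v$, run the decoder of $A_h$ on
$U_{v,h}/\omega_{v,h}$ with noise bound $\xi/\omega_{v,h}$. Among the
entries of the result below $v$, keep at most $t$, choosing those of
largest magnitude. Call this vector $x^v$. If $v$ is light, the
truncation at most doubles the error. Every block of $T(x^v-x_v)$
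strictly below $v$ then has norm at most $2^{a+1}\theta\xi\le\xi$.

Say that $v$ \emph{passes} if every block of $Tx^v-U$ strictly below $v$
has norm at most $2\xi$. All light nodes pass, including the leaves. Let
$\mathcal F$ be the set of passing nodes with no passing proper
ancestor, and let $\mathcal H$ be the set of their proper ancestors. The
decoder knows both sets. Every node of $\mathcal H$ is heavy, and its
children belong to $\mathcal F\cup\mathcal H$. We define $P$ by four
rules.
\begin{enumerate}
\item At $v\in\mathcal F$, let $P_{v,0}=0$. For $j\ge1$, decode
 $U_{v,j-1}/\omega_{v,j-1}$ with noise bound $\xi/\omega_{v,j-1}$, and
 apply $\omega_{v,j}A_j$ to the result to get $P_{v,j}$. Mark the
 blocks with $2^j<2s_v$. The other blocks have error at most
 $2^a\theta\xi$. In total, at most $4Cs$ coordinates are marked.
\item Strictly below $v\in\mathcal F$, let $P$ agree with $Tx^v$. If $v$
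 is light, no marks are needed. If $v$ is heavy, then $z=x_v-x^v$ has at
 most $2s_v$ nonzero entries, and the blocks of $Tz$ strictly below $v$
 have norm at most $3\xi$. Apply (b) to $z_c$ for each child $c$ of $v$.
 This marks at most $40Cs_v$ coordinates, at the children of $v$ and of
 at most $2\mu s_v/t$ other nodes. The unmarked blocks have error at
 most $2^{a+5}\theta\xi$.
\item Suppose that $c\in\mathcal H$ has parent $u$ and that all its
 siblings $c'$ lie in $\mathcal F$. Let
 $P_{c,j}=\theta^{h+1}U_{u,j}-\sum_{c'}P_{c',j}$, and mark $(c,j)$ if
 some $(c',j)$ is marked. Since $x_c=x_u-\sum_{c'}x_{c'}$, an unmarked
 block has error at most $(1+2^aB)\theta\xi$. Each node of $\mathcal F$
 is a sibling of at most one such $c$, so at most $4Cs$ further
 coordinates are marked.
\item At the remaining nodes of $\mathcal H$, predict zero and mark the
 whole record. The tree $\mathcal H$ has at most $s/t$ leaves. So there
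 are at most $2s/t$ such nodes, with at most $4Cs$ coordinates.
\end{enumerate}
There are at most $W$ blocks, which gives the first property. The
second follows by adding the counts, because at most $\mu s/t$ nodes
are heavy for $x$. If $s\le t$, the root is light and only rule~1 marks
anything, which gives the third.

\emph{(d) Prediction in all groups.} Now let $x\in\M(N,B,K,k)$, and let
$T$ act on each group separately. We arrange the output of each group
into new groups. In case~(i), the record of the root forms one new
group, and the records of the children of each internal node form
another. In case~(ii), we list the output with the record of the root
first, and cut it into new groups of length $w$.

Given $U$ and $\zeta$ with $\|U-Tx\|\le\zeta$, apply (c) in every
original group with $\xi=W\zeta/K$. At most $K/W$ groups violate this
noise bound. Mark all their output coordinates, of which there are at
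most $K$. Among the other groups, the zero groups are predicted
exactly, and at most $K$ are nonzero. By the counts in (c), the marked
part of $Tx-P$ belongs to $\M'$ in both cases. Hence
\begin{equation}\label{predict}
 Tx-P=z+f,\qquad z\in\M',\qquad
 \|f\|\le K2^{a+5}W^2\theta\xi=2^{-b-3}\zeta.
\end{equation}

\emph{(e) Decoding.} Let $A$ be the matrix for $\M'$. Our matrix is
$AT$. Suppose that $\|y-ATx\|\le\nu$. For $U=0$ and $\zeta=\|Tx\|$ the
prediction is zero, so~\eqref{inj} and~\eqref{predict} give
\[
 \|Tx\|\le2^{b+1}(\|y\|+\nu+\|f\|)+\|f\|
 \le2^{b+1}(\|y\|+\nu)+\tfrac38\|Tx\|.
\]
We may therefore start with $U=0$ and
$\zeta=\zeta_0:=2^{b+3}(\|y\|+\nu)$.

While $\zeta\ge2^{b+3}\nu$, compute $P$ and decode $y-AP$ with noise
bound $\nu+2^{-b-3}\zeta$, obtaining $\hat z$. By~\eqref{predict},
\[
 \|P+\hat z-Tx\|\le2^b\nu+\zeta/8+\|f\|\le3\zeta/8.
\]
Replace $U$ by $P+\hat z$, rounded to a binary grid with total error at
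most $\zeta/8$, and halve $\zeta$. The bound $\|U-Tx\|\le\zeta$ is
preserved. If ever $\|U\|>2\zeta_0$, the input is invalid and we return
zero. Thus the bit length of $U$ stays polynomial on all inputs.

After $O(\log(2+\|y\|/\nu))$ rounds we know $Tx$ within $2^{b+3}\nu$.
The first block at a leaf $i$ equals $x_i$ times
$\theta^{(h+1)\mu+1}$ times the $i$th column of $A_0$. By~\eqref{inj},
this column has norm at least $2^{-a-1}$. Taking inner products with
the sign patterns of these columns and rescaling, we recover $x$ within
$2^{a+b+4}\theta^{-(h+1)\mu-1}\nu$. This is the stated cost.
\end{proof}

{\it Step~4: From small sparsity to arbitrary sparsity.}
In the last two steps, $r\ge2$ is a fixed integer, $L$ is a sufficiently
large integer, and $\mu=\lceil L^{1/r}\rceil$. The notation $\Ot$ hides
a fixed power of $\log L$. All constants may depend on $r$, and in the
next lemma also on $C$.

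\begin{lem}\label{lift}
Fix $C$, and let $R\ge1$. Suppose that $\Sigma(B,s)$ has a scheme with
$Cs$ measurements and cost $R\log2B$ whenever $\log B\le2L$ and
$\log s\le\log^4L$. Then for $n\le2^Lk$, the set $\Sigma(n,k)$ has a
scheme with $O(k)$ measurements and cost $\Ot(R\mu L)$.
\end{lem}

\begin{proof}
Let $w=2^{\lceil8c_0\log^3L\rceil}$. If $k\le w$, the hypothesis applies
directly. Otherwise divide the coordinates into
$N_0=K_0=\lceil k/w\rceil$ groups of length $B_0\le2^Lw$, and put
$k_0=k$. Apply Lemma~\ref{tree}(i) $r$ times, with $t$ the power of two
in $[\mu w,2\mu w)$. The successive sets $\M(N_i,B_i,K_i,k_i)$ satisfy
\[
 k_i=\Theta(k),\qquad K_i=O(k/w),\qquad
 \log B_i\le L/\mu^i+O(\log w).
\]
In particular $\log B_r=O(\log w)$. Next apply Lemma~\ref{tree}(ii),
with a tree of depth one and with $t$ the power of two in
$[B_r,2B_r)$. In all these applications $\log B_i\le2L$ and
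$\log t=O(\log^3L)$, so the hypothesis supplies the schemes $A_j$.

We arrive at a set $\M(N,w,K,\infty)$ with $N_0\le K=O(k/w)$ and
$N\le N_02^{O(L)}$. Enlarging $N$ if necessary, we have $K\le N$ and
$\log(4N/K)\le L^2$. Corollary~\ref{wide} gives a scheme with
$O(Kw)=O(k)$ measurements and cost $O(\log w)$. The reductions keep the
number of measurements. The costs $b_i$ for the successive sets satisfy
\[
 b_r=\Ot(R),\qquad
 b_i=\Ot\bigl(\mu\,(b_{i+1}+R+RL/\mu^i)\bigr).
\]
Since $r$ is fixed and $\mu^r=O(L)$, we get $b_0=\Ot(R\mu L)$.
\end{proof}

By Lemma~\ref{prony}, the hypothesis holds with $C=2$ and
$R=O(2^{\log^4L})$. This gives a first, weaker form of the theorem.

\begin{cor}\label{weak}
If $n\le2^Lk$, then $\Sigma(n,k)$ has a scheme with $O(k)$ measurements
and cost $2^{O(\log^4L)}$.
\end{cor}

{\it Step~5: Small sparsity, and conclusion.}
We show that the hypothesis of Lemma~\ref{lift} holds with $R=\mu^6$ and
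with $C$ depending only on $r$. Let $\log B\le2L$ and
$\log s\le\log^4L$. Put $\lambda=\log2B$ and
$\sigma=\lceil\log^5L\rceil$, and let $t$ be the power of two in
$[\mu^4,2\mu^4)$. If $s\le t$, Lemma~\ref{prony} is enough, so assume
that $s>t$.

Let $j\ge0$ be the least integer with $\mu^j\ge\lambda$. Then
$j\le r+1$ and $\mu^j\le\mu\lambda$. Put $s_i=106^is$ and $B_0=B$. Let
$q_i$ be the least power of two that is at least
$4t\lceil B_i^{1/\mu}\rceil$, and put $B_{i+1}=q_i^{\sigma+2}$. Then
$\log B_{i+1}\le(\sigma+2)(\mu^{-1}\log B_i+\log16t)$, and hence
\begin{equation}\label{shrink}
 \log B_i=\Ot(1+\lambda/\mu^i)\qquad(0\le i\le j).
\end{equation}

For $i<j$, apply Lemma~\ref{tree}(i) with $N=K=1$, using the schemes of
Lemma~\ref{prony} as the $A_j$. These have $C=2$ and
$a=O(t\log2B_i)$. The lemma reduces $\Sigma(B_i,s_i)$ to
\[
 \M(\mu B_i+1,\ q_i,\ K_i,\ s_{i+1}),\qquad
 K_i=\lfloor2+3\mu s_i/t\rfloor\le5s_i/\mu^3.
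\]
For large $L$ we have
\[
 q_i\ge576\mu\sigma,\qquad q_i^\mu\ge\mu B_i+1,\qquad
 3456(\mu\sigma)^2K_i\le s_{i+1}\le2^\sigma.
\]
So Lemma~\ref{hash} reduces this set in turn to
$\Sigma(B_{i+1},s_{i+1})$.

By~\eqref{shrink}, $\log B_j\le(\log L)^{O(1)}$. Apply
Corollary~\ref{weak} with this bound in place of $L$. It gives a scheme
for $\Sigma(B_j,s_j)$ with $O(s)$ measurements and cost
$b_j=2^{O((\log\log L)^4)}\le\mu$. Each of the $j$ pairs of reductions
doubles the number of measurements, which therefore remains $O(s)$. The
costs satisfy
\[
 b_i=\Ot\bigl(\mu\,(b_{i+1}+t+t\lambda/\mu^i)\bigr).
\]
It follows that $b_0=\Ot(\mu t\lambda)$, which is at most
$\mu^6\lambda$ for large $L$, as required.

Now fix $r>\max\{1,7/\tau\}$. Let $L$ be the larger of
$\lceil\log\frac nk\rceil$ and a sufficiently large constant.
Lemma~\ref{lift} gives a scheme for $\Sigma(n,k)$ with $m=O(k)$
measurements and cost
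\[
 b=\Ot(L^{1+7/r})=O\Bigl(\log^{1+\tau}\frac{2n}k\Bigr).
\]

All dimensions that occur are at most $k2^{O(L)}$, and all weights are
rationals of polynomial bit length. Each construction and decoder
consists of rational linear algebra, linear programming, enumeration of
coordinates, and polynomially many calls to earlier procedures on inputs
of polynomial length. A decoder returns zero if a linear program is
infeasible. The depth of nesting depends only on $r$, so the running
times are polynomial.

It remains to bound the precision. Let
$p=\ell+b+\lceil\log(mk)\rceil+4$, and let $\hat y$ give $p$ accurate
bits of $y=Ax$, which is nonzero by~\eqref{inj}. The norms
$\|\hat y\|_\infty$ and $\|y\|_\infty$ differ by a factor of at most
two, so $\nu=2^{1-p}m\|\hat y\|_\infty$ is a valid noise bound. As
$\|y\|_\infty\le k\|x\|_\infty$, the decoding error is at most
\[
 \rho:=2^b\nu\le2^{-\ell-2}\|x\|_\infty.
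\]
By the bound on the dynamic range, every nonzero entry of $x$ has
magnitude at least $4\rho$. Setting to zero the decoded entries of
magnitude at most $\rho$ therefore gives the exact support and $\ell$
accurate bits of $x$. \qed

\section{Comparison with Other Bounds on Precision}\label{comparison}

Write $L=\log\frac{2n}k$. Theorem~\ref{main} uses
$O(k(\ell+\log k+L^{1+\tau}))$ bits in total. For
$2\le k\le n^{1-\Omega(1)}$, Proposition~\ref{lower} shows that
$\Omega(k(\ell+\log n))$ bits are necessary. The gap is at most a factor
$O(\log^\tau n)$, and it is a constant once $\ell\ge\log^{1+\tau}n$.

The two totals obtained in~\cite{ACS} are $O(k\ell+k^2L)$ for the
Vandermonde matrix and $O(m(\ell+\log m))$ for an RIP matrix with $m$
rows. As a concrete case, let $k=n^\gamma$ with $0<\gamma<1$, and let
$\ell=\Theta(\log n)$. These totals are then $O(k^2\log n)$ and, for an
optimal random RIP matrix, $O(k\log^2n)$. Ours is
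$O(k\log^{1+\tau}n)$, against a lower bound of $\Omega(k\log n)$. For
$k\le L^\tau$ one can use Lemma~\ref{prony} instead of
Theorem~\ref{main}, so the Vandermonde total is never better by more
than a constant factor. The total for random RIP matrices can be
smaller than ours when $\ell+\log k=o(L^\tau)$, although those matrices
have $\Theta(kL)$ rows.

Two questions remain open here. The constant in our $O(k)$ is large and
depends on $\tau$, and we do not obtain the same precision from exactly
$2k$ measurements. We also do not know whether Theorem~\ref{main} holds
with $\tau=0$.

\end{document}
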